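# The Sample Complexity of Learning Landmarks for Dynamic Time Warping

Claude

*Autonomous unpublished manuscript*

## Abstract

Many time series classifiers compare their input with a few landmarks under dynamic time warping (DTW). With fixed landmarks, they enjoy margin bounds that do not depend on the length $T$ of the series. We determine the cost of learning the landmarks too. For a warping window of width $w$ and a fixed number of features, the Rademacher complexity on $m$ examples is $\sqrt{w/m}$ up to logarithmic factors, whatever the length. Our main result is that a constant margin does not remove this cost. For every $\eta>0$ there is a margin $\gamma>0$, independent of $w$ and $T$, at which every learning algorithm needs $w^{1-\eta}$ examples, while $O(w)$ suffice. The lower bound holds for univariate series and two landmarks. For unconstrained DTW it is $T^{1-\eta}$. The proof constructs a word over a constant alphabet that splits into polynomially many subsequences, each far from being a subsequence of the union of the others.

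## 1 Introduction

Dynamic time warping compares two time series after aligning them. Since alignments are expensive to compute, practical classifiers often compare the input with only a few reference series, called landmarks or prototypes. These may be sampled from the data, obtained by averaging [14], or trained discriminatively [8].

Nicolae, Gaussier, Habrard and Sebban [13] gave generalization guarantees for a classifier of this kind, built on a learned bilinear similarity. Their bound depends on the margin and not on the length of the series. It holds the landmarks and alignments fixed, and the choice of landmarks is left to heuristics. Without warping, learning the landmarks causes no dependence on the length: the classifier is linear, and margin bounds for linear classifiers are dimension-free. One would like to know whether the same is true with warping.

We show that it is not, and that the warping window $w$ plays the role of the dimension.

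- Learning the metric, the landmarks and their weights together has Rademacher complexity $\tilde O(\sqrt{w/m})$, for every length $T$ (Theorem 4).
- This rate is optimal up to logarithmic factors (Theorem 9). For $w=T$, this closes a gap of order $\sqrt T$ between the bounds of Krivošija et al. [10].
- For every $\eta>0$, at a constant margin depending only on $\eta$, every learner needs $w^{1-\eta}$ examples (Theorem 10).

The last statement is the main result. At a constant margin and in constant dimension, a time moment carries only a constant number of usable bits, and an alignment may sacrifice a constant fraction of the moments. An input series can nevertheless retrieve any one of $w^{1-\eta}$ bits stored in a landmark.

Section 2 reviews earlier work and Section 3 defines the learning problem. Sections 4 and 5 give the upper and lower bounds. The lemmas are proved in the appendix.

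## 2 Related Work

Vectors and matrices are written in bold, $[n]=\{1,\dots,n\}$, and $c,C$ denote positive absolute constants that may change between lines.

**Generalization under DTW.** Conradi et al. [6] and Brüning et al. [4] bound the VC dimension of approximate and exact DTW balls. These bounds grow with the length of the center and do not involve a margin. The closest work is that of Krivošija, Munteanu, Nusser and Schwiegelshohn [10]. They study the DTW distance to a learned curve of length $T$ in dimension $d$. For its Rademacher complexity they prove an upper bound $O(\sqrt{T^3d\log T/m})$ and a lower bound $\Omega(\sqrt{T^2/m})$. After division by $T$, the lower bound is $\Omega(1/\sqrt m)$, which leaves room for a length-free guarantee.

**Sketching sequences.** Braverman et al. [2] show that approximating DTW within a factor $\alpha$ requires $\Omega(T/\alpha)$ bits of one-way communication. For an additive gap proportional to $T$, their instances give only a constant. Bringmann and Ray Chaudhury [3] show that the subsequences of length $n$ of a word over $s$ letters can store $\Theta(n^{s-1}\log n)$ bits. Their queries test exact containment, and the answer may depend on one letter. A margin requires that a wrong answer cost a constant fraction of the letters.

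Our construction uses several existing ideas. Long runs force matches, as in [2]. Separated periods obstruct monotone matchings, as in Feldman [7] and Bukh, Guruswami and Håstad [5]. Polynomial fingerprints are classical, and composing hash functions along a tree goes back to Wegman and Carter [17]. The new step is to place the seeds of such a tree at different time scales, so that no monotone matching can adapt to them.

**"Good" similarity functions.** The guarantees of [13] use the following notion.

**Definition 1** ([1]). A similarity $K$ with values in $[-1,1]$ is $(\epsilon,\gamma,\tau)$-*good* for a distribution of labeled examples $(\mathbf A,l)$ if there is a possibly randomized set of reasonable points, of probability at least $\tau$, such that
$$\mathbb E_{(\mathbf A,l)}\Big[1-\tfrac{l}{\gamma}\,\mathbb E_{(\mathbf B,l')}\big[l'K(\mathbf A,\mathbf B)\mid \mathbf B\text{ reasonable}\big]\Big]_+\le\epsilon .$$

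Balcan, Blum and Srebro learn with such a similarity by sampling a number of landmarks proportional to $1/\tau$. Corollary 11 shows that no method avoids this factor for DTW, even in dimension two.

## 3 Landmark Learning for Time Series Classification

### 3.1 Similarities for Time Series

All series have length $T$. Fix a window $1\le w\le T$ [15]. An *alignment* $Y$ is a path of cells from $(1,1)$ to $(T,T)$, with steps $(1,0)$, $(0,1)$ and $(1,1)$, whose cells satisfy $|i-j|<w$. Thus $T\le|Y|\le 2T-1$. There is no warping when $w=1$ and no constraint when $w=T$.

We treat two settings. In the multivariate one, as in [13], the rows $\mathbf a_i,\mathbf b_j$ of the series $\mathbf A,\mathbf B$ are unit vectors in $\mathbb R^d$, with $d\ge2$. For a matrix $\mathbf M$ of operator norm at most one, let
$$K_{\mathbf M}(\mathbf A,\mathbf B)=\max_Y\frac1{|Y|}\sum_{(i,j)\in Y}\mathbf a_i^{\top}\mathbf M\,\mathbf b_j .$$
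The alignment is recomputed for each $\mathbf M$ and $\mathbf B$, and it maximizes the normalized score. In [13] it maximizes the total score, which is normalized afterwards. Our lower bounds hold under both conventions. The upper bound is for the displayed one.

In the univariate setting, the values lie in $[0,1]$ and we use the standard DTW distance, rescaled:
$$D(\mathbf A,\mathbf B)=\frac1{2T}\min_Y\sum_{(i,j)\in Y}|a_i-b_j| .$$

### 3.2 Learning the Landmarks

A classifier is the sign of a function in one of the classes
$$\mathcal H_K=\Big\{\sum_j\alpha_jK_{\mathbf M}(\cdot,\mathbf B_j):\|\boldsymbol\alpha\|_1\le1\Big\},\qquad \mathcal H_D=\Big\{\sum_j\alpha_jD(\cdot,\mathbf B_j):\|\boldsymbol\alpha\|_1\le1\Big\}.$$
The matrix, the weights, the landmarks and their number are all free. Let $\mathcal E_{\mathcal P}(h)$ and $\hat{\mathcal E}(h)$ be the true and empirical means of the hinge loss $[1-l\,h(\mathbf A)/\gamma]_+$, where $0<\gamma\le1$. The worst-case Rademacher complexity is
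$$\mathfrak R_m(\mathcal H)=\sup_{\mathcal P}\ \mathbb E\sup_{h\in\mathcal H}\frac1m\sum_{i=1}^m\sigma_ih(\mathbf A_i),$$
where the $\mathbf A_i$ are drawn independently from $\mathcal P$ and the $\sigma_i$ are independent uniform signs.

**Definition 2.** A distribution is $\gamma$-*separable* if some $h\in\mathcal H$ satisfies $l\,h(\mathbf A)\ge\gamma$ almost surely. The *sample complexity* $m_\gamma(\mathcal H)$ is the least $m$ for which some learner, given $m$ examples, has expected classification error at most $1/4$ on every $\gamma$-separable distribution.

The learner may be randomized, has unlimited time, and may output any classifier.

## 4 Theoretical Guarantees

A landmark has $dT$ parameters, but the window limits their interaction. We first show this for the unnormalized score
$$F_{\mathbf M,\mathbf B}(\mathbf A,t)=\max_Y\sum_{(i,j)\in Y}\big(\mathbf a_i^{\top}\mathbf M\,\mathbf b_j-t\big),\qquad t\in[-1,1].$$
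Put $V=dw+d^2$.

**Lemma 3** (Complexity of the score). *For any $(\mathbf A_1,t_1),\dots,(\mathbf A_m,t_m)$,*
$$\mathbb E_\sigma\sup_{\mathbf M,\mathbf B}\Big|\frac1{mT}\sum_{i}\sigma_iF_{\mathbf M,\mathbf B}(\mathbf A_i,t_i)\Big|\le C\sqrt{V/m}.$$
*Likewise, $\mathfrak R_m(\mathcal H_D)\le C\sqrt{w/m}$.*

We use two known facts about a class $\mathcal F$ of functions bounded by one. Let $N(\varepsilon)$ be its empirical $L_2$ covering number on $x_1,\dots,x_m$. Dudley's bound, in the truncated form of [16], gives for $0\le\zeta\le1$
$$\mathbb E_\sigma\sup_{f\in\mathcal F}\Big|\frac1m\sum_i\sigma_if(x_i)\Big|\le4\zeta+\frac{C}{\sqrt m}\int_\zeta^1\sqrt{\log 2N(\varepsilon)}\,d\varepsilon. \tag{1}$$
Let $\operatorname{fat}_\varepsilon(\mathcal F)$ be the largest number of points $x_i$ admitting thresholds $t_i$ such that, for every sign pattern $\sigma$, some $f\in\mathcal F$ has $\sigma_i(f(x_i)-t_i)\ge\varepsilon$ for all $i$. Mendelson and Vershynin [11] prove that for $0<\varepsilon<1$,
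$$\log N(\varepsilon)\le C\operatorname{fat}_{c\varepsilon}(\mathcal F)\log(2/\varepsilon). \tag{2}$$

**Theorem 4** (Generalization bound). *For $m\ge2$,*
$$\mathfrak R_m(\mathcal H_K)\le C\sqrt{\frac{V\log^3m}{m}},\qquad \mathfrak R_m(\mathcal H_D)\le C\sqrt{\frac wm}.$$
*For either class, with probability $1-\delta$, every $h\in\mathcal H$ satisfies*
$$\mathcal E_{\mathcal P}(h)\le\hat{\mathcal E}(h)+\frac2\gamma\,\mathfrak R_m(\mathcal H)+\frac2\gamma\sqrt{\frac{\log(1/\delta)}{2m}}.$$
*Moreover, $m_\gamma(\mathcal H_K)\le CV\gamma^{-2}\log^3(2/\gamma)$ and $m_\gamma(\mathcal H_D)\le Cw\gamma^{-2}$.*

*Proof.* Every alignment has at least $T$ cells. Hence $K_{\mathbf M}(\mathbf A,\mathbf B)\ge t+\varepsilon$ implies $F_{\mathbf M,\mathbf B}(\mathbf A,t)\ge\varepsilon T$, and $K_{\mathbf M}(\mathbf A,\mathbf B)\le t-\varepsilon$ implies $F_{\mathbf M,\mathbf B}(\mathbf A,t)\le-\varepsilon T$. On a set shattered at scale $\varepsilon$ by the functions $K_{\mathbf M}(\cdot,\mathbf B)$, the left side of Lemma 3 is therefore at least $\varepsilon$. So these functions have $\operatorname{fat}_\varepsilon\le CV/\varepsilon^2$. Since $\mathcal H_K$ lies in their absolute convex hull, (1) and (2) give
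$$\mathfrak R_m(\mathcal H_K)\le4\zeta+C\sqrt{V/m}\,\log^{3/2}(2/\zeta). \tag{3}$$
Taking $\zeta=1/\sqrt m$ gives the first claim. The bound for $\mathcal H_D$ is in Lemma 3.

The risk bound is the standard Rademacher bound [12] for a $1/\gamma$-Lipschitz loss with values in $[0,2/\gamma]$. On a separable distribution, a learner can return some $h$ with $\hat{\mathcal E}(h)=0$. By symmetrization and contraction, its expected error is at most $2\mathfrak R_m(\mathcal H)/\gamma$. The sample complexities follow from Lemma 3 and from (3) with $\zeta=\gamma/64$. ∎

The length and the number of landmarks do not appear in these bounds. The next section shows that the window must.

## 5 Lower Bounds

We reduce the problem to a question about words.

**Definition 5** (Isolating word). Let $H$ be a word whose positions are partitioned into $L\ge2$ *threads* of $n$ positions each. The threads are indexed by *addresses* $\omega$, and $U_\omega$ is the word read along thread $\omega$. We call $H$ $\rho$-*isolating* if, for every $\omega$ and every nondecreasing map $\phi$ from $[n]$ to the positions of $H$ outside thread $\omega$,
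$$\big|\{z\in[n]:H[\phi(z)]\ne U_\omega[z]\}\big|\ge\rho n .$$

Thus all the other threads together cannot imitate a missing one. A landmark will store a set $S$ of addresses by keeping only the threads in $S$. The input with address $\omega$ will be a slowed-down copy of $U_\omega$.

A $g$-*embedding*, for $0<g\le1$, assigns a value to each letter and to one extra blank symbol. In the multivariate setting, the values are unit vectors with pairwise inner products at most $1-g$. In the univariate setting, they are points of $[0,1]$ at pairwise distance at least $g$. An alphabet of size $s$ has an $s^{-2}$-embedding in both settings, by equally spaced points on a circle or on $[0,1]$.

**Lemma 6** (From words to series). *Let $H$ be $\rho$-isolating, let its alphabet have a $g$-embedding, and suppose $nL\le g\rho w/64$. There are series $\mathbf A_\omega$, one for each address, and $\mathbf B_S$, one for each set of addresses, such that*
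$$\begin{aligned}\omega\in S:&\quad K_{\mathbf I}(\mathbf A_\omega,\mathbf B_S)\ge1-g\rho/16,&&\text{respectively}\quad D(\mathbf A_\omega,\mathbf B_S)\le g\rho/16,\\ \omega\notin S:&\quad K_{\mathbf I}(\mathbf A_\omega,\mathbf B_S)\le1-g\rho/8,&&\text{respectively}\quad D(\mathbf A_\omega,\mathbf B_S)\ge g\rho/8.\end{aligned}$$

Let $\bar S$ be the complement of $S$. Define the two-landmark classifier
$$h_S=\tfrac12\big(K_{\mathbf I}(\cdot,\mathbf B_S)-K_{\mathbf I}(\cdot,\mathbf B_{\bar S})\big),\quad\text{respectively}\quad h_S=\tfrac12\big(D(\cdot,\mathbf B_{\bar S})-D(\cdot,\mathbf B_S)\big).$$
With $\gamma=g\rho/32$, Lemma 6 gives
$$h_S(\mathbf A_\omega)\ge\gamma\ \text{ for }\omega\in S,\qquad h_S(\mathbf A_\omega)\le-\gamma\ \text{ for }\omega\notin S. \tag{4}$$

It remains to build isolating words with nearly as many threads as positions. This is simple if logarithmic losses in the margin are allowed.

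**Lemma 7** (Logarithmic alphabet). *For every $k\ge1$ there is a $\frac1{2k}$-isolating word over $2k$ letters with $L=2^k$ and $n=2k^2$.*

A constant margin requires both the alphabet and $\rho$ to be constant. The next lemma is the core of the paper.

**Lemma 8** (Constant alphabet). *Fix an integer $\theta\ge2$. For every sufficiently large $\Lambda$ there is a $\frac12$-isolating word of length at most $\Lambda$, over at most $(512\theta)^{8\theta}$ letters, with*
$$L=n^{\theta/2}\ge\Lambda^{1-2/\theta}.$$

A letter cannot contain the address of its thread, so it contains a short fingerprint of the address together with the fingerprint's seed. A single fingerprint is not enough. With far more threads than positions per thread, the map $\phi$ could move to a new, colliding address for each seed.

We therefore compute the fingerprint along a tree, in which each node is responsible for a range of address digits. A node only has to reject addresses whose most significant wrong digit lies in its range. A monotone map can present few such inputs to the node, and the node's seed cycles many more times than that.

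We now derive the two lower bounds.

**Theorem 9** (Optimal rate). *For $\mathcal H\in\{\mathcal H_K,\mathcal H_D\}$, all $T\ge w\ge C$ and all $m\ge w$,*
$$\mathfrak R_m(\mathcal H)\ge\frac{c}{\log^6w}\sqrt{\frac wm}.$$

*Proof.* Take the largest $k$ with $1024\,k^52^k\le w$. Lemmas 6 and 7 apply with $g=(2k)^{-2}$. They give (4) with $cw/\log^5w\le L\le w$ and $\gamma\ge c/\log^3w$.

Draw the sample uniformly from the $\mathbf A_\omega$, and let $X_\omega$ be the sum of the signs $\sigma_i$ attached to $\mathbf A_\omega$. Put $\mu=m/L\ge1$. Then $\mathbb EX_\omega^2=\mu$ and $\mathbb EX_\omega^4\le\mu+3\mu^2\le4\mu^2$. Hölder's inequality gives $\mathbb E|X_\omega|\ge\sqrt\mu/2$. Choosing $S=\{\omega:X_\omega>0\}$ in (4),
$$\mathfrak R_m(\mathcal H)\ge\frac\gamma m\sum_\omega\mathbb E|X_\omega|\ge\frac\gamma2\sqrt{\frac Lm}.\qquad∎$$

Take $w=T$ and multiply by $2T$. The Rademacher complexity studied in [10] is then $\Omega(\sqrt{T^3/m}/\log^6T)$ in the worst case, already on the line. In fixed dimension, their upper bound is thus optimal up to logarithmic factors.

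**Theorem 10** (Constant margin).

*(i) For every $\eta\in(0,1)$ there is $\gamma>0$ such that, for all sufficiently large $w$, all $T\ge w$ and all $d\ge2$,*
$$m_\gamma(\mathcal H_D)\ge w^{1-\eta}\qquad\text{and}\qquad m_\gamma(\mathcal H_K)\ge w^{1-\eta}.$$

*(ii) For every $d\ge C$, all $w$ sufficiently large in terms of $d$, and all $T\ge w$,*
$$m_{1/128}(\mathcal H_K)\ge w^{1-C(\log d)/d}.$$

*These bounds hold even if the target is known to use two landmarks and $\mathbf M=\mathbf I$.*

*Proof.* First, (4) implies $m_\gamma\ge L/2$. To see this, choose $S$ uniformly at random. Draw examples uniformly from the $\mathbf A_\omega$, with label $+1$ exactly when $\omega\in S$. Each resulting distribution is $\gamma$-separable. A test point is absent from the sample with probability at least $1-m/L$, and its label is then a fair coin given the sample. For $m<L/2$ the expected error exceeds $1/4$ on average over $S$, and hence for some $S$.

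For (i), put $\theta=\lceil3/\eta\rceil$, $s=(512\theta)^{8\theta}$ and $g=s^{-2}$. Apply Lemma 8 with $\Lambda=gw/128$, and then Lemma 6. We obtain (4) with $\gamma=g/64$. For large $w$,
$$L/2\ge\tfrac12(gw/128)^{1-2/\theta}\ge w^{1-3/\theta}\ge w^{1-\eta}.$$

For (ii), two random vectors in $\{\pm d^{-1/2}\}^d$ have inner product above $1/2$ with probability at most $e^{-d/8}$. By a union bound, there are $\lfloor e^{d/16}\rfloor$ unit vectors with pairwise inner products at most $1/2$. They give a $\frac12$-embedding of $(512\theta)^{8\theta}$ letters for $\theta=\lfloor cd/\log d\rfloor$. The preceding argument with $g=1/2$ gives the margin $1/128$ and the bound $w^{1-3/\theta}$. ∎

Together with Theorem 4, this places the sample complexity between $w^{1-\eta}$ and $O(w)$. In particular, no bound of the form $f(d,\gamma)\,T^{a}$ with $a<1$ holds for unconstrained DTW, whatever the function $f$ and the learning algorithm.

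**Corollary 11.** *Let $\eta,\gamma,w,T$ be as in Theorem 10(i).*

*(a) Let $w^{\eta-1}\le\tau\le1/10$. Every learner using at most $1/(10\tau)$ examples has expected error above $1/4$ on some distribution for which $K_{\mathbf I}$ is $(\tau,\gamma,\tau)$-good.*

*(b) Suppose a randomized summary of $\mathbf B$ allows $D(\mathbf A,\mathbf B)$ to be estimated with error less than $\gamma$, with probability $2/3$, for each $\mathbf A$ and $\mathbf B$. Then it has $\Omega(w^{1-\eta})$ bits. The same holds for $K_{\mathbf I}$.*

*Proof.* (a) Modify the distribution in the last proof by giving mass $\tau/2$ to each of $(\mathbf B_S,+1)$ and $(\mathbf B_{\bar S},-1)$. Declare these two points reasonable. The inner expectation in Definition 1 is then $h_S$. Its hinge loss is zero on the $\mathbf A_\omega$. It is at most one on the two landmarks, because $K_{\mathbf I}(\mathbf B,\mathbf B)=1$. So $K_{\mathbf I}$ is $(\tau,\gamma,\tau)$-good.

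With probability at least $0.9$ the sample contains neither landmark. Since $L\ge1/\tau$, it always misses at least $0.9L$ addresses. The expected error for a uniform $S$ is therefore at least $0.9^3/2>1/4$.

(b) By Lemma 6, a summary of $\mathbf B_S$ reveals whether $\omega\in S$ with probability $2/3$, for each $\omega$. This solves the Index problem on $L$ bits, whose randomized one-way communication complexity is $\Omega(L)$ [9]. ∎

## 6 Conclusion and Perspectives

The number of examples needed to learn DTW landmarks is governed by the warping window, and a constant margin does not remove this dependence. Narrowing the window therefore reduces the worst-case sample complexity almost proportionally, in addition to saving computation.

The margin in Theorem 10(i) tends to zero with $\eta$, and we have not determined the exact exponent at a given margin. The alphabet in Lemma 8 must grow with $\theta$: by [3], a subsequence of $H$ of length $O(n^s)$ retains all its subsequences of length $n$, and such a subsequence must meet every thread. Our hard instances use very steep alignments, so they do not cover local slope constraints. Finally, Theorem 9 settles the Rademacher complexity of the DTW median problem up to logarithmic factors, but it does not give a lower bound on that problem's excess risk.

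## A Proofs of Lemmas

The proof of Lemma 3 needs one auxiliary fact. Fix cell scores in $[-2,2]$. For an interval $I\subseteq[T]$, let $F_I$ be the largest total score of a path within the window from $(\min I,\min I)$ to $(\max I,\max I)$.

**Lemma A** (Cutting an alignment). *If $I$ is the union of two consecutive nonempty intervals $I_1,I_2$, then $0\le F_I-F_{I_1}-F_{I_2}\le8w$.*

*Proof.* Joining two paths by a diagonal step gives the first inequality. For the second, let $x=\max I_1$ and take an optimal path for $I$. Its cells in $I_1\times I_1$ form an initial segment whose last cell has a coordinate equal to $x$. Fewer than $w$ further cells extend this segment to $(x,x)$. Symmetrically, fewer than $w$ cells complete its final segment in $I_2\times I_2$.

Each remaining cell of the original path has one coordinate in $(x-w,x]$ and the other in $(x,x+w)$. Since $i+j$ increases along the path, there are at most $2w$ such cells. We have added or removed at most $4w$ cells, each of score at most $2$ in absolute value. ∎

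**Proof of Lemma 3.** Let $J$ be the least nonnegative integer with $2^Jw\ge T$. For $0\le j\le J$, partition $[T]$ into consecutive intervals of length $2^jw$, the last possibly shorter. There are at most $2T/(2^jw)$ of them.

At scale $j=0$, put $\Delta_I=F_I$. At scale $j\ge1$, let $\Delta_I$ be $F_I$ minus the sum of $F_{I'}$ over the one or two intervals $I'\subseteq I$ of scale $j-1$. Then $F_{[T]}$ is the sum of all the $\Delta_I$. We have $|\Delta_I|\le8w$, directly for $j=0$ and by Lemma A otherwise.

At scale $j$, the parameters of $\Delta_I$ are $\mathbf M$ and $(\mathbf b_x)_{x\in I}$. They lie in the unit ball of a space of dimension at most $2^jV$, with norm $\max(\|\mathbf M\|_{\mathrm{op}},\max_x\|\mathbf b_x\|_2)$. Moving them by $\varepsilon$ changes each cell score by at most $2\varepsilon$, and hence $\Delta_I$ by at most $8\cdot2^jw\varepsilon$.

The functions $\Delta_I/(8w)$ are thus bounded by one, and have sup-norm covering numbers at most $(3\cdot2^j/\varepsilon)^{2^jV}$. By (1) with $\zeta=0$, their Rademacher average is at most $C\sqrt{2^j(j+1)V/m}$. Summing over intervals and scales, the quantity in the lemma is at most
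$$\frac1T\sum_{j=0}^J\frac{2T}{2^jw}\cdot8w\cdot C\sqrt{\frac{2^j(j+1)V}{m}}=O\Big(\sqrt{\frac Vm}\Big).$$

For $D$, use the cell scores $-|a_i-b_j|$. The same argument applies with dimension $2^jw$ at scale $j$. Passing to the absolute convex hull does not change the supremum of the absolute value. ∎

**Proof of Lemma 6.** Let $H_S$ be the subsequence of $H$ formed by the threads in $S$. Put
$$r=\lfloor(w-1)/n\rfloor,\qquad R=\lfloor(T+w)/(2w)\rfloor .$$
Then $3w/4\le rn<w$, $|H_S|<w$ and $T/3\le Rw\le T$.

Consider the offsets $o=0,2w,\dots,2(R-1)w$, which satisfy $o+w\le T$. Starting at each time $o+1$, the series $\mathbf B_S$ contains a copy of $H_S$. The series $\mathbf A_\omega$ contains there a copy of $U_\omega$ with every letter repeated in a run of length $r$. All other entries are blank. Symbols are replaced by their embedded values. A cell $(i,j)$ is a *mismatch* if its two symbols differ.

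*Case $\omega\notin S$.* Fix an alignment and an offset. Call $z\in[n]$ served if some entry of the $z$-th run is aligned with an equal letter. Because of the window, that letter lies in the copy of $H_S$ at the same offset. Choosing one such position for each served $z$ gives a nondecreasing partial map into the positions of $H$ outside thread $\omega$. Extend it to a nondecreasing map on $[n]$. By isolation, at least $\rho n$ indices are not served.

Each unserved index gives at least $r$ mismatches. Every alignment therefore has at least $R\rho nr\ge\rho T/4$ mismatches among fewer than $2T$ cells. Hence $K_{\mathbf I}\le1-g\rho/8$ and $D\ge g\rho/8$.

*Case $\omega\in S$.* Let $\pi_1<\dots<\pi_n$ be the positions of thread $\omega$ in $H_S$. We build an alignment without diagonal steps. From $(o+1,o+1)$, proceed as follows.

1. For $z=1,\dots,n$, advance $j$ to $o+\pi_z$ and then advance $i$ to the end of the $z$-th run. If $z<n$, advance $i$ once more.
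2. Advance $j$ to $o+|H_S|+1$, and advance $i$ once. Both symbols are now blank.
3. Continue to $(o+w,o+w)$. Follow a staircase along the diagonal to the next starting cell, or to $(T,T)$.

This path respects the window. For each offset, mismatches can occur only at the starting cell, at the $|H_S|$ cells reached by advancing $j$ in steps 1 and 2, at the $n-1$ entries into a new run, and at the last cell before the next start. That makes at most $nL+n+1\le2nL$ mismatches. The total is at most $2nLR\le g\rho T/32$, which gives the bound on $D$.

The path has $2T-1$ cells, and its total affinity is at least $2T-1-g\rho T/16>0$. No alignment has more cells. So $K_{\mathbf I}\ge1-g\rho/16$, whether the alignment maximizes the normalized or the total score. ∎

**Proof of Lemma 7.** For $\omega\in\{0,1\}^k$, let $U_\omega$ consist of $2k$ repetitions of $(1,\omega_1)(2,\omega_2)\cdots(k,\omega_k)$. Let $H$ be the concatenation of these words in lexicographic order of the addresses, with bit $k$ most significant.

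Fix $\omega$ and $\phi$. The threads whose most significant disagreement with $\omega$ is at bit $j$ form an interval of $H$, and this interval does not contain the letter $(j,\omega_j)$. The preimages of these $k$ intervals partition $[n]$ into at most $k$ intervals. At least $k$ of the $2k$ repetitions lie within a single preimage, and each of them contains a mismatch. Finally, $k=n/(2k)$. ∎

**Proof of Lemma 8.**

*Parameters.* Put $\beta=4\theta$, and let $\kappa_*$ be the least integer with $2^{\kappa_*}\ge64\beta$. Let $\ell$ be the largest integer with $\ell^2\beta^{\ell+1}(\theta+2)\le\log_2\Lambda$, and set
$$\kappa=\Big\lfloor\frac{\log_2\Lambda}{\beta^{\ell+1}(\theta+2)}\Big\rfloor,\qquad Q=2^\kappa,\qquad k=2\beta^{\ell+1}.$$
Then $\ell^2\le\kappa<\beta(\ell+1)^2$, and $\ell\to\infty$ as $\Lambda\to\infty$. For large $\Lambda$ we thus have
$$\kappa_*+\ell\le\kappa\le2^\ell,\qquad Q\ge8k. \tag{5}$$

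*Positions and threads.* There are $k$ levels. Each level $j$ has a *clock digit* $z_j\in\{0,\dots,Q-1\}$. Each level $j>k/2$ also has an *address digit* $e_j\in\{0,1\}^{\theta\kappa}$. A position of $H$ is a pair $(z,e)$ of assignments to all these digits. Positions are ordered lexicographically by
$$(z_k,e_k,\ z_{k-1},e_{k-1},\ \dots,\ z_{k/2+1},e_{k/2+1},\ z_{k/2},\dots,z_1).$$
Thread $\omega$ consists of the positions with $e=\omega$. We identify $[n]$ with the ordered set of clocks $z$. Thus
$$n=Q^k,\qquad L=Q^{\theta k/2}=n^{\theta/2},\qquad nL=2^{\kappa\beta^{\ell+1}(\theta+2)}\in[\Lambda^{\kappa/(\kappa+1)},\Lambda].$$
Since $L=(nL)^{\theta/(\theta+2)}$ and $\theta/(\theta+2)>1-2/\theta$, we have $L\ge\Lambda^{1-2/\theta}$ for large $\Lambda$.

*Letters.* For $0\le i\le\ell$, partition the levels $k/2+1,\dots,k$ into consecutive intervals of length $\beta^i$. These intervals are the *nodes* of height $i$. Under inclusion they form $\beta$ complete $\beta$-ary trees, with roots at height $\ell$.

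Put $\kappa_i=\kappa_*+\ell-i$ and $q_i=2^{\kappa_i}$. Identify $\{0,\dots,q_i-1\}$ and $\{0,1\}^{\kappa_i}$ with the field $\mathbb F_{q_i}$ by fixed bijections. At each position $(z,e)$, we define three objects for every node $u$, from the leaves upwards. Let $u$ have height $i$ and lowest level $p$.

- Its *input* $x$ is $e_p$ if $i=0$. Otherwise it is the concatenation of the values of its children.
- Its *seed* is $\xi=z_{p-\beta^{i+1}}\bmod q_i$. This digit exists because $p>k/2=\beta^{\ell+1}$.
- Its *value* is $(\xi,P_x(\xi))\in\mathbb F_{q_i}^2$. Here $P_x$ is the polynomial whose coefficients are the successive $\kappa_i$-bit pieces of $x$, padded with zeros.

The letter at $(z,e)$ is the list of the values of the $\beta$ roots. The alphabet has size $q_\ell^{2\beta}\le(128\beta)^{2\beta}=(512\theta)^{8\theta}$.

We record two properties of a node of height $i$ and lowest level $p$.

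**(P1)** Its input depends only on digits at levels at least $p-\beta^i$.

This is clear for $i=0$. If it holds at height $i$, then the value of such a node depends only on levels at least $p-\beta^{i+1}$. This gives the claim for its parent.

**(P2)** For two distinct inputs $x,x'$, the equality $P_x(\xi)=P_{x'}(\xi)$ holds for at most a fraction $\nu_i$ of the seeds, where $\sum_{i=0}^{\ell}\nu_i\le1/4$.

All inputs of a node have the same length, so distinct inputs give distinct polynomials. For $i\ge1$ an input has $2\beta(\kappa_i+1)\le4\beta\kappa_i$ bits, so the degree is below $4\beta$. We may take $\nu_i=4\beta/q_i$, and these numbers sum to at most $8\beta/2^{\kappa_*}\le1/8$. For $i=0$ we may take $\nu_0=\theta\kappa/q_0$, which is at most $1/8$ by (5).

*Every match produces a collision.* Fix $\omega$ and a nondecreasing map $\phi$ into the positions outside thread $\omega$. We compare the source position $(z,\omega)$ with its image $\phi(z)$. Let $j(z)$ be the highest level at which their address digits differ, and put
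$$Z_u=\{z:j(z)\in u\}.$$
For each height, the sets $Z_u$ partition $[n]$. Say that $z\in Z_u$ is a *collision at $u$* if $u$ has different inputs but equal values at the source and the image.

Suppose the letters at $(z,\omega)$ and $\phi(z)$ are equal. Follow the path from the leaf $\{j(z)\}$ to its root. The root has equal values at the two positions, so there is a first node $u$ on this path with equal values. Its inputs differ: either $u$ is the leaf, or its child on the path has different values. Also $z\in Z_u$. Hence $z$ is a collision at $u$, and it suffices to count collisions.

*Counting collisions at one node.* Let $u$ have height $i$ and lowest level $p$, so that it consists of the levels in $[p,p+\beta^i)$.

A *block* is a maximal set of positions of $H$ sharing all clock and address digits at levels at least $p-\beta^i$. Blocks are intervals of $H$. By (P1), the input of $u$ is constant on each block.

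Whether $z\in Z_u$ is determined by the block containing $\phi(z)$. Since $\phi$ is monotone, $Z_u$ is a disjoint union of intervals, each the preimage of one block. These blocks agree with $\omega$ at all levels at least $p+\beta^i$. They are therefore specified by $k-p+\beta^i+1$ clock digits and at most $2\beta^i$ address digits. The number $N_u$ of intervals satisfies
$$N_u\le Q^{\,k-p+1+(2\theta+1)\beta^i}. \tag{6}$$

A *cycle* is a maximal set of clocks $z$ sharing all digits at levels above $p-\beta^{i+1}$. The cycles partition $[n]$ into intervals of length $Q^{p-\beta^{i+1}}$. On a cycle, the source input of $u$ is constant by (P1). The source seed is uniformly distributed on it, because $q_i$ divides $Q$ by (5).

Consider a cycle contained in one of the $N_u$ intervals. The source input $x$ and the image input $x'$ are both constant on it. If $x=x'$, the cycle has no collision. If $x\ne x'$, a collision requires the two seeds to be equal, since seeds are part of the values. The source seed must then satisfy $P_x(\xi)=P_{x'}(\xi)$. By (P2), at most a fraction $\nu_i$ of the cycle consists of collisions. These cycles contribute at most $\nu_i|Z_u|$ in total.

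Each of the $N_u$ intervals meets at most two cycles that it does not contain. By (6) and $\beta=4\theta$, these remaining parts have total size at most
$$2N_uQ^{p-\beta^{i+1}}\le2Q^{\,k+1-(2\theta-1)\beta^i}\le\frac{2n}{Q}.$$
So there are at most $\nu_i|Z_u|+2n/Q$ collisions at $u$.

*Summing over the nodes.* There are $\sum_{i=0}^\ell\beta^{\ell+1-i}\le k$ nodes, and at each height the sizes $|Z_u|$ sum to $n$. By (P2) and (5), the number of $z$ with $H[\phi(z)]=U_\omega[z]$ is at most
$$n\sum_{i=0}^{\ell}\nu_i+\frac{2kn}{Q}\le\frac n4+\frac n4=\frac n2 .$$
Thus $H$ is $\frac12$-isolating. ∎
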